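\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Prem}{\mathit{Prem}}
\newcommand{\Conc}{\mathit{Conc}}
\newcommand{\Sent}{\mathit{Sent}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Arg}{\mathit{Arg}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\inc}{\overline}
\newcommand{\supp}{\dashrightarrow}
\newcommand{\argu}[2]{\langle\{#1\},#2\rangle}
\newcommand{\sn}[1]{\mathit{#1}}

\title{A Short Proof of the Correspondence between Arguments and Sentences in Saturated Structured Bipolar Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

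\begin{document}
\maketitle

\begin{abstract}
M\"uller, Vesic, and Yun evaluate structured bipolar argumentation frameworks both through sets of arguments and through sets of sentences. Their main results say when the two evaluations agree: (1) In saturated frameworks, coherent argument extensions correspond to adequate language extensions, under both the strong and the weak reading of support. (2) In saturated frameworks, preferred extensions are confident weakly coherent, and in strongly saturated ones the converse holds too. We give a short, self-contained proof of these results under their original hypotheses. It rests on a Galois connection between admissible sets of arguments and compatible sets of sentences in saturated frameworks. One argument covers both readings of support, and no analysis of fixpoint iterations is needed. We also show that one direction of their separate result on deductive support fails as stated, and prove it under a different hypothesis.
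\end{abstract}

\noindent Abstract Argumentation; Bipolar Argumentation; Structured Argumentation; Preferred Semantics

\section{Introduction}

Someone who has followed a debate can report their position in two ways: by listing the arguments that convinced them, or by listing the claims they now believe. When does a reasonable report of one kind translate into a reasonable report of the other? M\"uller, Vesic, and Yun \cite{MVY26} study this question in \textit{structured bipolar argumentation frameworks} (SBAFs), which add premises, conclusions, and support to abstract argumentation \cite{Dung95}. They call the reasonable sets of arguments \textit{coherent} and the reasonable sets of sentences \textit{adequate}. Each notion has a strong and a weak version.

\begin{example}\label{ex:museum}
Take the arguments $a_1$: ``The museum is open since its website says so'', $a_2$: ``We can see the exhibition since the museum is open'', and $a_3$: ``The museum is closed since there is a strike''. An agent who accepts $a_1$ and $a_2$ may also believe that there is a strike. On the strong reading of support, this belief commits them to $a_3$, and so to a contradiction. On the weak reading it does not, because their arguments do not defend $a_3$.
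\end{example}

The main results of \cite{MVY26} concern \textit{saturated} frameworks, in which conflicts between sentences are witnessed by arguments. There, coherence and adequacy correspond to each other (Propositions 6 and 7 of that paper). Moreover, every preferred extension comes from a maximal weakly adequate set of sentences, and in \textit{strongly saturated} frameworks only preferred extensions do (Propositions 9--11). These are Theorems \ref{thm:corr} and \ref{thm:pref} below. The original proof uses nine lemmas, follows a fixpoint construction stage by stage, and treats the two readings of support separately.

We derive all of these results from two facts about the \textit{initial set} $\Init(S)$, the largest admissible set of arguments that use only sentences of a compatible set $S$ and are not undercut by it. First, adequacy of $S$ is the same closure condition as coherence, applied to the pair $(S,\Init(S))$. Second, in a saturated framework, the sentences $\Sent(E)$ of an admissible set $E$ are compatible, determine the attackers of $E$, and satisfy
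\[
\Sent(E)\subseteq S \iff E\subseteq \Init(S).
\]
Each fact has a proof of a few lines. We take the definitions from \cite{MVY26}, but assume none of its results.

Section \ref{sect:pre} fixes the notions we need from abstract argumentation. Section \ref{sect:sbaf} recalls SBAFs and states the correspondence, and Section \ref{sect:interpreting} turns to preferred and deductive support semantics. Section \ref{sect:related} compares our proof with earlier work. The proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sect:pre}

\begin{definition}[Abstract Argumentation Framework \cite{Dung95}]
An abstract argumentation framework $\langle A,\to\rangle$ consists of a finite set $A$ of arguments and a binary attack relation $\to$ on $A$.
\end{definition}

Subsets of $A$ are called \textit{extensions}. A set attacks, or is attacked, when one of its members does, or is. An extension $E$ \textit{defends} $a$ if it attacks every attacker of $a$. It is \textit{self-defending} if it defends each of its members, \textit{conflict-free} if it does not attack itself, and \textit{admissible} if it is both. The $\subseteq$-maximal admissible extensions are \textit{preferred}.

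A preferred extension $E$ contains every argument $a$ that it defends. This is a case of Dung's Fundamental Lemma \cite{Dung95}. Indeed, $E\not\to a$, since otherwise $E$ would attack itself. So $a$ attacks neither $E$ nor itself, as either would give $E\to a$. Hence $E\cup\{a\}$ is admissible.

\section{Structured Bipolar Argumentation}\label{sect:sbaf}

Apart from Definition \ref{def:closed}, the definitions in this section are those of \cite{MVY26}.

\subsection{Frameworks}

\begin{definition}[Language and Arguments]
A language consists of a non-empty set $L$ of sentences, a partial function giving the set $\inc{s}\subseteq L$ of sentences incompatible with $s$, and a partial naming function $n:2^L\times L\to L$. An argument is a pair $a=\langle \Prem(a),\Conc(a)\rangle$ of a finite non-empty set of sentences and a sentence. The minimal argument for $s$ is $m_s:=\argu{s}{s}$.

It is required that $s\in\inc{t}$ iff $t\in\inc{s}$, and that $\inc{n(m_s)}=\emptyset$.
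\end{definition}

Undefined values of $\inc{s}$ or $\inc{n(a)}$ are read as $\emptyset$. We put $\Sent(a):=\Prem(a)\cup\{\Conc(a)\}$, $\Sent(E):=\bigcup_{a\in E}\Sent(a)$, and $\inc{S}:=\bigcup_{s\in S}\inc{s}$. A set $S$ of sentences is \textit{compatible} if $S\cap\inc{S}=\emptyset$.

\begin{definition}[Structured Bipolar Argumentation Framework]
An SBAF is a finite set $A$ of arguments in a language, with the following relations. An extension $E$ supports $a$ if $\Prem(a)\subseteq\Sent(E)$, and
\[
b\to a \iff \Conc(b)\in\inc{\Sent(a)}\cup\inc{n(a)}.
\]
\end{definition}

The sentences in $\inc{n(a)}$ are said to \textit{undercut} $a$. A \textit{language extension} is a subset of $\Sent(A)$. From now on, $S$ and $T$ always denote language extensions.

\begin{definition}[Saturated SBAFs]
An SBAF is saturated (resp.\ strongly saturated) if $A$ contains at least one (resp.\ both) of $m_s,m_t$ for every pair $s,t\in\Sent(A)$ with $s\in\inc{t}$, and contains $m_u$ for every $u\in\Sent(A)$ that undercuts a member of $A$.
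\end{definition}

\begin{example}\label{ex:sbaf}
Example \ref{ex:museum} becomes $a_1=\argu{\sn{Web}}{\sn{Opn}}$, $a_2=\argu{\sn{Opn}}{\sn{Exh}}$, and $a_3=\argu{\sn{Str}}{\sn{Cls}}$, where only $\sn{Opn}$ and $\sn{Cls}$ are incompatible. Adding $m_{\sn{Opn}}$ and $m_{\sn{Cls}}$ yields a strongly saturated SBAF.
\end{example}

\subsection{Semantics}

We begin with the arguments to which a set of sentences commits an agent.

\begin{definition}[Argument Sets]
For a language extension $S$ and $E\subseteq A$, let
\begin{align*}
\Arg_s(S)&:=\{a\in A\mid \Prem(a)\subseteq S\text{ and }\inc{n(a)}\cap S=\emptyset\},\\
R^S(E)&:=\{a\in\Arg_s(S)\mid E\text{ defends }a\},\\
B(S)&:=\{a\in\Arg_s(S)\mid \Sent(a)\subseteq S\}.
\end{align*}
We call $\Arg_s(S)$ the strong argument set. For compatible $S$, the initial set $\Init(S)$ is the largest admissible subset of $B(S)$, and the weak argument set $\Arg_w(S)$ is the least fixpoint of $R^S$ that includes $\Init(S)$.
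\end{definition}

The last two sets exist. The conclusions of $B(S)$ lie in $S$, which meets neither $\inc{\Sent(a)}$ nor $\inc{n(a)}$ for $a\in B(S)$. So $B(S)$ is conflict-free, and \textit{$\Init(S)$ is the union of all self-defending subsets of $B(S)$}. As $\Init(S)$ is self-defending,
\begin{equation}\label{eq:sandwich}
\Init(S)\subseteq R^S(\Init(S))\subseteq\Arg_s(S).
\end{equation}
Since $R^S$ is monotone and $A$ is finite, applying $R^S$ repeatedly to $\Init(S)$ therefore reaches the least fixpoint above it. This iteration plays no further role.

\begin{observation}\label{obs:min}
Let $m_s\in A$. Then $b\to m_s$ iff $\Conc(b)\in\inc{s}$. Further, $m_s\in\Init(S)$ for every compatible $S$ containing $s$.
\end{observation}

\begin{definition}[Coherent Argument Extensions]
An admissible extension $E$ is strongly coherent if it contains every $a\in A$ that it supports and that no sentence of $\Sent(E)$ undercuts. It is weakly coherent if it contains every such $a$ that it also defends.
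\end{definition}

\begin{definition}[Adequate Language Extensions]
A compatible language extension $S$ is strongly adequate if $\Arg_s(S)$ is self-defending and $\Sent(\Arg_s(S))\subseteq S$. It is weakly adequate if $\Sent(\Arg_w(S))\subseteq S$.
\end{definition}

The following notion lets us handle these four semantics together.

\begin{definition}[Closed Pairs]\label{def:closed}
A pair $(S,E)$ is strongly closed if $\Arg_s(S)\subseteq E$, and weakly closed if $R^S(E)\subseteq E$.
\end{definition}

Strongly closed pairs are weakly closed. When we write \textit{closed}, \textit{coherent}, \textit{adequate}, and $\Arg$ without qualification, the text is to be read either with ``strongly'' and $\Arg_s$ throughout, or with ``weakly'' and $\Arg_w$ throughout. For instance, the definition of coherence now reads: \textit{an admissible $E$ is coherent iff $(\Sent(E),E)$ is closed}. Adequacy turns out to have the same form.

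\begin{proposition}\label{prop:closed}
In any SBAF, a compatible $S$ is adequate iff $(S,\Init(S))$ is closed. In that case, $\Arg(S)=\Init(S)$.
\end{proposition}

It remains to relate the maps $\Sent$ and $\Init$. Under saturation, they form a Galois connection between admissible extensions and compatible language extensions.

\begin{proposition}\label{prop:galois}
Let $E$ be an admissible extension of a saturated SBAF. Then:
\begin{enumerate}
\item[(a)] $\Sent(E)$ is compatible.
\item[(b)] For all $b\in A$: $b\to E$ iff $\Conc(b)\in\inc{\Sent(E)}$.
\item[(c)] For all compatible $S$: $\Sent(E)\subseteq S$ iff $E\subseteq\Init(S)$.
\end{enumerate}
\end{proposition}

The two propositions give the correspondence for both readings at once.

\begin{theorem}[{\cite[Propositions 6 and 7]{MVY26}}]\label{thm:corr}
In a saturated SBAF, the following hold under both the strong and the weak reading.
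\begin{enumerate}
\item[(a)] If $S$ is adequate, then $\Arg(S)$ is coherent.
\item[(b)] If $E$ is coherent, then $\Sent(E)$ is adequate and $\Arg(\Sent(E))=E$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:closed}
In Example \ref{ex:sbaf}, the set $T=\{\sn{Web},\sn{Opn},\sn{Exh},\sn{Str}\}$ has the initial set $P=\{a_1,a_2,m_{\sn{Opn}}\}$. The only other member of $\Arg_s(T)$ is $a_3$, which $P$ does not defend. So $(T,P)$ is weakly but not strongly closed, and $T$ is weakly but not strongly adequate.
\end{example}

\section{Interpreting Abstract and Bipolar Semantics}\label{sect:interpreting}

\subsection{Preferred Semantics}

Preferred semantics maximises arguments. Its counterpart in \cite{MVY26} maximises sentences.

\begin{definition}[Confident Extensions]
Under either reading, a language extension is confident adequate if it is $\subseteq$-maximal among the adequate ones. An argument extension is confident coherent if it is coherent and equals $\Arg(S)$ for some confident adequate $S$.
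\end{definition}

\begin{theorem}[{\cite[Propositions 9--11]{MVY26}}]\label{thm:pref}
In a saturated SBAF, the following hold.
\begin{enumerate}
\item[(a)] Under either reading, the confident coherent extensions are exactly the sets $\Arg(S)$ with $S$ confident adequate.
\item[(b)] Every preferred extension is confident weakly coherent.
\item[(c)] If the SBAF is strongly saturated, every confident weakly coherent extension is preferred.
\end{enumerate}
\end{theorem}

Parts (b) and (c) have a common source: in a saturated SBAF, \textit{every} compatible language extension that includes the sentences of a preferred extension $P$ is weakly adequate and has $P$ as its weak argument set. Example \ref{ex:closed} is an instance. For (b), we apply this to a maximal compatible superset of $\Sent(P)$, and for (c) to a union $S\cup\Sent(P)$.

\subsection{Deductive Support Semantics}

The last result of \cite{MVY26} compares strong coherence with deductive support \cite{Boella10,CL13}. It is independent of the theorems above, and we include it because it needs a correction.

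\begin{definition}[D-Admissibility]
Write $a\supp b$ if $\{a\}$ supports $b$. Let $\to^{co}$ be the least relation that includes $\to$ and has $a\to^{co}b$ whenever, for some $c$, either $a\supp c$ and $c\to^{co}b$, or $b\supp c$ and $a\to^{co}c$. An extension is d-admissible if it is closed under $\supp$ and admissible in $\langle A,\to^{co}\rangle$.
\end{definition}

\begin{proposition}\label{prop:ded}
Suppose that every argument of an SBAF has exactly one premise and that no sentence of $\Sent(A)$ undercuts a member of $A$. Then strongly coherent extensions are d-admissible. If the SBAF is also strongly saturated, the converse holds.
\end{proposition}

The first implication is the first half of \cite[Proposition 12]{MVY26}. The second half of that proposition asserts the converse when distinct arguments have distinct premises, without saturation. In that form it is false.

\begin{example}
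Let $A$ consist of $a=\argu{x}{y}$, $b=\argu{p}{q}$, and $c=\argu{q}{r}$. Let the only incompatible pairs be $\{q,x\}$ and $\{r,y\}$, and let there be no undercuts. The attacks are $b\to a$, $c\to a$, and $a\to c$, and the only support between distinct arguments is $b\supp c$. So $\to^{co}$ adds just the attack from $a$ to $b$, and $\{a\}$ is d-admissible. But $a\not\to b$, so $\{a\}$ is not admissible, and hence not strongly coherent.
\end{example}

\section{Related Approaches}\label{sect:related}

\subsection{Structured Bipolar Argumentation}

SBAFs go back to M\"uller's thesis \cite{Mueller24}, and their link to preferred semantics is also the subject of \cite{MVYceur}. Our comparison is with the proofs in \cite{MVY26}, the latest of these treatments. We know of no subsequent proof.

Several of our ingredients occur there. The existence of $\Init(S)$ is shown in the same way in their Lemma 2. The use of a minimal argument to turn a conflict between sentences into an attack that must be answered is theirs, see Lemma 7 and the proof of Proposition 7. The identity $\Arg(S)=\Init(S)$ for adequate $S$ appears in their Lemma 9 and in the proof of their Proposition 5. The identity in Theorem \ref{thm:corr}(b) appears inside their proofs of the correspondence.

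Our proof saves work in three places. \textit{First}, their Lemma 9 relies on an inductive description of $\Arg_w(S)$ and on its admissibility for every compatible $S$ (their Lemmas 4--6 and Proposition 4). We need neither, since a fixpoint of $R^S$ is self-defending and $B(S)$ is conflict-free. \textit{Second}, Proposition \ref{prop:closed} is an equivalence and Proposition \ref{prop:galois} applies to all admissible extensions. Together they replace four condition-by-condition verifications with two short paragraphs. \textit{Third}, their proof of Theorem \ref{thm:pref}(c) picks a second confident language extension and examines what goes wrong when a sentence is added to it. We only have to check that one union is compatible.

\subsection{Structured Argumentation}

Passing between a set of arguments and the set of its building blocks is a familiar pattern. Cayrol \cite{Cayrol95} uses it to match stable extensions of logic-based frameworks with maximal consistent subsets of a knowledge base, and Vesic \cite{Vesic13} studies which attack relations allow such a match. In assumption-based argumentation, it relates admissible sets of assumptions to admissible sets of arguments \cite{DMT07}. Maximising claims and maximising arguments are compared in \cite{DRW23}. Proposition \ref{prop:galois} follows this pattern but does not use those results. In an SBAF, the set $B(S)$ of arguments built from $S$ need not be admissible, which is why $\Init(S)$ takes its place.

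\section{Conclusion}

Coherence and adequacy are one closure condition, imposed on $(\Sent(E),E)$ and on $(S,\Init(S))$ respectively. In saturated SBAFs, $\Sent$ and $\Init$ form a Galois connection that carries this condition from one side to the other. The interpretation of preferred semantics then follows by maximality, with strong saturation needed in a single step. Since Proposition \ref{prop:galois} does not mention support, it may also be useful for the question, left open in \cite{MVY26}, of how weak coherence relates to complete semantics.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Observation \ref{obs:min}]
The first claim holds because $\Sent(m_s)=\{s\}$ and $\inc{n(m_s)}=\emptyset$. By symmetry of incompatibility, $m_s$ then attacks each of its attackers. So if $s\in S$, then $\{m_s\}$ is a self-defending subset of $B(S)$, and hence a subset of $\Init(S)$.
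\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Let $I:=\Init(S)$. By \eqref{eq:sandwich}, the pair $(S,I)$ is strongly closed iff $\Arg_s(S)=I$, and weakly closed iff $R^S(I)=I$. Under either reading, it is thus closed iff $\Arg(S)=I$.

If $\Arg(S)=I$, then $S$ is adequate, since $I$ is self-defending and $\Sent(I)\subseteq S$. Conversely, let $S$ be adequate. Then $\Arg(S)$ is a self-defending subset of $\Arg_s(S)$: by definition in the strong case, and because it is a fixpoint of $R^S$ in the weak case. Its sentences lie in $S$, so it is a self-defending subset of $B(S)$, whence $\Arg(S)\subseteq I$. The inclusion $I\subseteq\Arg(S)$ holds by definition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:galois}]
For (a), suppose that $s,t\in\Sent(E)$ are incompatible. By saturation, we may assume $m_s\in A$. Since $t\in\Sent(E)$, we have $m_s\to E$. So some $e\in E$ attacks $m_s$, that is, $\Conc(e)\in\inc{s}$. Since $s\in\Sent(E)$, this gives $e\to E$, although $E$ is conflict-free.

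For (b) and (c), let $u\in\Sent(A)$ undercut a member of $E$. By saturation $m_u\in A$, and $m_u\to E$. So $E\to m_u$, and Observation \ref{obs:min} and symmetry give
\begin{equation}\label{eq:undercut}
u\in\inc{\Sent(E)}.
\end{equation}
By definition, $b\to E$ iff $\Conc(b)$ lies in $\inc{\Sent(E)}$ or undercuts a member of $E$. By \eqref{eq:undercut}, the second case falls under the first, which proves (b).

If $\Sent(E)\subseteq S$ and $S$ is compatible, then \eqref{eq:undercut} shows that no sentence of $S$ undercuts a member of $E$. So $E\subseteq B(S)$, and hence $E\subseteq\Init(S)$. The other direction of (c) follows from $\Sent(\Init(S))\subseteq S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Fix either reading.
\begin{description}
\item[(a) From Sentences to Arguments:] Let $S$ be adequate. By Proposition \ref{prop:closed}, $E:=\Arg(S)$ equals the admissible set $\Init(S)$, and $(S,E)$ is closed. For $(\Sent(E),E)$ to be closed as well, it suffices that $\Arg_s(\Sent(E))\subseteq\Arg_s(S)$. So let $a\in\Arg_s(\Sent(E))$. Then $\Prem(a)\subseteq\Sent(E)\subseteq S$. If some $u\in S$ undercut $a$, then saturation and Observation \ref{obs:min} would give $m_u\in E$. So $u\in\Sent(E)$, contrary to the choice of $a$. Hence $a\in\Arg_s(S)$.

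\item[(b) From Arguments to Sentences:] Let $E$ be coherent and $S:=\Sent(E)$, so that $(S,E)$ is closed. By Proposition \ref{prop:galois}(a) and (c), $S$ is compatible and $E\subseteq\Init(S)$. Thus the admissible sets $E$ and $\Init(S)$ both have $S$ as their set of sentences, and by Proposition \ref{prop:galois}(b) they have the same attackers. As $E$ attacks all of these,
\[
\Init(S)\subseteq R^S(E)\subseteq E,
\]
where the second inclusion holds for closed pairs under either reading. So $\Init(S)=E$, and Proposition \ref{prop:closed} shows that $S$ is adequate with $\Arg(S)=E$.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pref}]
Part (a) is the definition of confidence combined with Theorem \ref{thm:corr}(a). For the other parts, we use the following claim.
\begin{description}
\item[Claim:] \textit{If $P$ is preferred and $T\supseteq\Sent(P)$ is compatible, then $T$ is weakly adequate and $\Arg_w(T)=P$.}

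By Proposition \ref{prop:galois}(c), $P\subseteq\Init(T)$, so $P=\Init(T)$ by maximality. Since $P$ contains every argument it defends, $(T,P)$ is weakly closed. Now apply Proposition \ref{prop:closed}.

\item[(b) From Preferred to Confident:] Let $P$ be preferred. By Proposition \ref{prop:galois}(a), $\Sent(P)$ extends to a maximal compatible language extension $T$. By the claim, $T$ is weakly adequate and $\Arg_w(T)=P$. As all weakly adequate sets are compatible, $T$ is maximal among them. By (a), $P$ is confident weakly coherent.

\item[(c) From Confident to Preferred:] Let $S$ be confident weakly adequate. Choose a preferred $P\supseteq\Init(S)$ and put $T:=S\cup\Sent(P)$. Both $S$ and $\Sent(P)$ are compatible. If some $s\in S$ were incompatible with some $t\in\Sent(P)$, then strong saturation and Observation \ref{obs:min} would give $m_s\in\Init(S)\subseteq P$, placing both $s$ and $t$ in $\Sent(P)$. So $T$ is compatible, and hence weakly adequate by the claim. Maximality of $S$ gives $T=S$, and so $\Arg_w(S)=P$ is preferred.\qedhere
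\end{description}
\end{proof}

This completes the proof of the main results. What follows concerns only deductive support.

\begin{proof}[Proof of Proposition \ref{prop:ded}]
With single premises and no undercuts, an extension is strongly coherent iff it is admissible and closed under $\supp$. Let $\cl(a)$ be the set of arguments reachable from $a$ in zero or more $\supp$-steps. Each rule for $\to^{co}$ prepends one support step on the attacking or on the attacked side, so $a\to^{co}b$ iff $\cl(a)\to\cl(b)$.

Let $E$ be strongly coherent, so that $\cl(a)\subseteq E$ for all $a\in E$. Then $E\to^{co}E$ would imply $E\to E$, which is false. If $b\to^{co}E$, then $\cl(b)\to E$, hence $E\to\cl(b)$, and so $E\to^{co}b$. Thus $E$ is d-admissible.

Conversely, let the SBAF be strongly saturated and $E$ d-admissible. Then $E$ is conflict-free and closed under $\supp$. If $b\to E$, then $\Conc(b)\in\inc{s}$ for some $s\in\Sent(E)$, as there are no undercuts. Strong saturation gives $m_s\in A$, closure under $\supp$ gives $m_s\in E$, and $m_s\to b$ by symmetry. So $E$ is admissible, and therefore strongly coherent.
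\end{proof}

\end{document}
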